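# On the Worst-Case Gap between the Randomized and Deterministic Linear Programs for Hub-and-Spoke Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deterministic and randomized linear programs both bound the optimal expected revenue in network revenue management, and the randomized bound is the tighter one. We determine how much tighter it can be on hub-and-spoke networks. Suppose that capacities are integers, demands are independent Poisson random variables, and each product uses one seat on at most one inbound and at most one outbound leg. We prove that the randomized bound is at least $\gamma=2-2p-p^2\approx0.544$ times the deterministic bound, where $p=e^{-p}$. Large networks with single-seat legs approach this constant, so it is best possible. The result determines the correlation gap of weighted bipartite matching, previously known to lie between $0.509$ and $\gamma$, and shows that a $\gamma$-balanced contention resolution scheme exists for bipartite matchings. When each product may use one seat on each of up to $r$ arbitrary legs, the worst-case ratio is asymptotic to $\log\log r/\log r$.

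**Keywords:** Revenue Management, Randomized Linear Program, Correlation Gap, Contention Resolution.

Since the optimal expected revenue of an airline network is hard to compute, booking policies are usually judged against upper bounds. The deterministic linear program obtains a bound by allocating seats to the expected demands; see Talluri and van Ryzin (1998). The randomized linear program of Talluri and van Ryzin (1999) allocates seats to the realized demands and averages the resulting revenue. The difference between the two bounds is the revenue lost to demand variability by a seller who has perfect hindsight.

Topaloglu (2007) proves that the bid prices from the randomized linear program are asymptotically optimal when capacities and demands grow on a fixed network. In that regime, the ratio of the two bounds tends to one. His experiments on hub-and-spoke networks nevertheless show a visible gap, which widens with the network. For one of his parameter settings, the ratio is $0.958$, $0.949$ and $0.940$ with 4, 8 and 12 spokes. This raises the question of how small the ratio can be over all hub-and-spoke networks, fares, capacities and expected demands. We answer this question exactly.

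The revenue management literature has mainly studied the two bounds on a fixed network. With finitely many products and stationary arrivals, Bumpensanti and Wang (2020) and Vera and Banerjee (2021) give policies whose revenue is within a constant of the randomized bound, whereas the deterministic bound can be off by the square root of the scale. The constants in these results depend on the network and the arrival rates, so they do not address our question.

The closest earlier work is in combinatorial optimization. With single-seat legs, the perfect hindsight problem is a weighted matching problem on a random bipartite graph. The worst-case ratio of its expected value to the value of a corresponding fractional matching is called the correlation gap. Chekuri, Vondrák and Zenklusen (2014) show that this gap equals the best acceptance probability that a contention resolution scheme can guarantee. The analysis of sparse random graphs by Karp and Sipser (1981) implies that the gap is at most $\gamma\approx0.544$. Guruganesh and Lee (2017) give lower bounds, and Bruggmann and Zenklusen (2022) attain $0.476$, which is optimal among monotone schemes. Nuti and Vondrák (2023) attain $0.509$ for bipartite graphs, which is the best earlier bound that we know. They also attain $\gamma$ in the limit where every edge probability tends to zero, and they leave open whether $\gamma$ is attainable without this restriction.

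The restriction matters because vanishing probabilities make the random graph locally a tree. On a tree, the neighbors of a deleted vertex behave independently. This is the basis of the cavity method; see Aldous (2001) and Bordenave, Lelarge and Salez (2013). We borrow the vertex deletion recursion from that method, but apply it to finite graphs with parallel edges and short cycles, where independence fails. We control the resulting error through the properties of assignment prices found by Shapley (1962), Demange (1982) and Leonard (1983).

Our contributions, all for independent demands, are as follows. 1) For Poisson demands and integer capacities, we show that the worst-case ratio of the two bounds on hub-and-spoke networks is exactly $\gamma$. We also find the exact worst case under any limit on the planned seat utilization. 2) We deduce that the correlation gap of weighted bipartite matching is $\gamma$ and that a contention resolution scheme with this guarantee exists. 3) We show that no positive constant works for general networks, by finding the asymptotic worst-case ratio as the number of legs in an itinerary grows.

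Section 1 defines the two bounds and states the main inequality. Section 2 develops a lower bound on the perfect hindsight revenue from its bid prices. Section 3 proves the main inequality and its tightness. Section 4 treats long itineraries.

## 1 Problem Formulation

Let $\mathcal L$ and $\mathcal J$ be finite sets of flight legs and products. Leg $i$ has a positive integer capacity $c_i$. Product $j$ has fare $f_j\ge0$ and uses $a_{ij}\in\{0,1\}$ seats on leg $i$. Every product uses at least one leg, and $\mathcal J_i$ denotes the set of products that use leg $i$. The numbers of requests $N=\{N_j:j\in\mathcal J\}$ are independent Poisson random variables with means $\Lambda=\{\Lambda_j:j\in\mathcal J\}$. The timing of the requests plays no role, so the arrival processes may be nonstationary.

For a nonnegative demand vector $\ell$, define

$$L(c,\ell)=\max\Big\{\sum_{j\in\mathcal J}f_jy_j:\ \sum_{j\in\mathcal J_i}y_j\le c_i\ \text{ for all } i\in\mathcal L,\quad 0\le y_j\le\ell_j\ \text{ for all } j\in\mathcal J\Big\}.\tag{1}$$

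The deterministic bound is $L(c,\Lambda)$ and the randomized bound is $\mathbb E\{L(c,N)\}$. By concavity, $\mathbb E\{L(c,N)\}\le L(c,\Lambda)$.

We call a network *hub-and-spoke* if its legs can be divided into two sides, inbound and outbound, so that every product uses at most one leg on each side. Any number of products may share an itinerary. Both test networks in Topaloglu (2007) have this form.

Fix $\psi\in(0,1]$, which will bound the planned utilization of every leg. Let $p$ be the unique solution to $p=e^{-\psi p}$, and define

$$\sigma=\psi p,\qquad F(s)=2-(2+s)e^{-s},\qquad \gamma(\psi)=\frac{F(\sigma)}{\psi}=\frac{2-2p-\psi p^2}{\psi}.\tag{2}$$

Here $F(s)$ is the expectation of $\min\{2,P\}$ for a Poisson random variable $P$ with mean $s$. We have $\gamma(1)=\gamma$.

Our goal is to prove that a hub-and-spoke network satisfies

$$\mathbb E\{L(c,N)\}\ \ge\ \gamma(\psi)\,L(c,\Lambda)\tag{3}$$

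whenever some optimal solution to the deterministic linear program uses at most a fraction $\psi$ of each leg. This condition always holds with $\psi=1$.

We write $[x]^+=\max\{x,0\}$ and use $\mathbf 1(\cdot)$ for the indicator function. With $e_j$ denoting the $j$th unit vector, we use the standard Poisson identity

$$\mathbb E\{N_j\,G(N-e_j)\}=\Lambda_j\,\mathbb E\{G(N)\},\tag{4}$$

which holds for every bounded function $G$.

## 2 Bid Prices in the Perfect Hindsight Problem

Call a hub-and-spoke network a *unit network* if every capacity is one, every product uses exactly two legs, and $\sum_{j\in\mathcal J_i}\Lambda_j\le\psi$ for all $i\in\mathcal L$. This section concerns unit networks. Proposition 5 reduces the general case to them.

View the legs as vertices and the individual requests as edges weighted by their fares. For a realization of $N$, let $\nu$ be the maximum weight of a matching in this bipartite multigraph. By total unimodularity, $\nu=L(c,N)$. We write $\nu(i)$, $\nu(i,k)$ and $\nu(i,k,l)$ for the maximum weight after the listed legs are deleted. Define the nonnegative quantities

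$$b_i=\nu-\nu(i),\qquad b_i^k=\nu(k)-\nu(i,k),\qquad b_l^{ik}=\nu(i,k)-\nu(i,k,l).$$

Thus $b_i$ is the hindsight bid price of leg $i$, and superscripts indicate legs that have been deleted beforehand.

A *cover* is a nonnegative vector $\mu=\{\mu_i:i\in\mathcal L\}$ such that $\mu_i+\mu_k\ge f_j$ whenever product $j$ joins legs $i$ and $k$ and $N_j\ge1$. By duality, $\nu$ is the minimum of $\sum_i\mu_i$ over all covers. We use the following theorem of Demange (1982) and Leonard (1983).

> *For either side of a bipartite graph with nonnegative weights, there is a minimum cover that satisfies $\mu_i=\nu-\nu(i)$ simultaneously for all vertices $i$ on that side.*

For $j\in\mathcal J_i$, let $k(i,j)$ be the other leg of product $j$. For a price level $u\ge0$, and writing $k=k(i,j)$, define

$$I_{ij}(u)=\mathbf 1(f_j-b_k^i>u),\qquad s_i(u)=\sum_{j\in\mathcal J_i}\Lambda_jI_{ij}(u),$$

$$s_{ij}(u)=\sum_{j'\in\mathcal J_i\setminus\mathcal J_k}\Lambda_{j'}\,\mathbf 1\big(f_{j'}-b_{k(i,j')}^{ik}>u\big).$$

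The quantity $s_i(u)$ is the expected demand on leg $i$ whose fare, net of the displacement cost on the other leg, exceeds $u$. The quantity $s_{ij}(u)$ is its counterpart after the other leg of product $j$ is deleted.

Let $\mathcal F_i$ be the $\sigma$-field generated by the demands for the products outside $\mathcal J_i$. Let $\mathcal F_{ik}$ be generated by those outside $\mathcal J_i\cup\mathcal J_k$. Then $s_i(u)$ is $\mathcal F_i$-measurable and $s_{ij}(u)$ is $\mathcal F_{ik}$-measurable.

Our first lemma collects the basic properties of these quantities. Its inequalities express the substitution and complementarity relations of Shapley (1962).

**Lemma 1** *In a unit network, let product $j$ join legs $i$ and $k$, and let $u\ge0$. For every realization of $N$,*

$$b_i^k\le b_i,\qquad s_{ij}(u)+\Lambda_jI_{ij}(u)\le s_i(u)\le\psi.\tag{5}$$

*Moreover,*

$$\mathbb P\{b_i\le u\mid\mathcal F_i\}=e^{-s_i(u)},\qquad \mathbb P\{b_i^k\le u\mid\mathcal F_{ik}\}=e^{-s_{ij}(u)}.\tag{6}$$

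**Proof** Let $l\ne k$ be on the same side as $k$. The graph without $i$ has a minimum cover with $\mu_k=b_k^i$ and $\mu_l=b_l^i$. Dropping these two coordinates gives a cover of the graph without $i$, $k$ and $l$. Hence

$$\nu(i,k,l)\le\nu(i)-b_k^i-b_l^i=\nu(i,k)-b_l^i,$$

which says that $b_l^{ik}\ge b_l^i$. Each term of $s_{ij}(u)$ is therefore at most the corresponding term of $s_i(u)$. Since product $j$ does not appear in $s_{ij}(u)$, the second part of (5) follows.

A matching contains at most one request on leg $i$. Taking an empty maximum to be zero, we obtain

$$b_i=\max_{j'\in\mathcal J_i:\,N_{j'}\ge1}\big[f_{j'}-b^i_{k(i,j')}\big]^+,\qquad b_i^k=\max_{j'\in\mathcal J_i\setminus\mathcal J_k:\,N_{j'}\ge1}\big[f_{j'}-b^{ik}_{k(i,j')}\big]^+.\tag{7}$$

Comparing terms gives $b_i^k\le b_i$. Given $\mathcal F_i$, the number of requests whose term in the first maximum exceeds $u$ is Poisson with mean $s_i(u)$. We have $b_i\le u$ exactly when this number is zero. The same argument, conditional on $\mathcal F_{ik}$, applies to the second maximum and proves (6). □

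We now bound the hindsight revenue from below. The first term in the bound is the expression that arises on trees, and the second pays for cycles. The rest of the argument depends on the coefficient of the second term being $1/2$, which is smaller than $p$.

**Lemma 2** *In a unit network,*

$$2\,\mathbb E\{\nu\}\ge\sum_{i\in\mathcal L}\mathbb E\int_0^\infty\Big\{F(s_i(u))-\frac12\sum_{j\in\mathcal J_i}\Lambda_j\mathbf 1(u<f_j)\big[e^{-s_{ij}(u)}-e^{-s_i(u)}\big]\Big\}\,du.\tag{8}$$

**Proof** Let $\nu_i^+$ be the maximum weight of a set of requests that uses leg $i$ at most twice and every other leg at most once. Put $m_i=\nu_i^+-\nu(i)$. Every minimum cover $\mu$ satisfies $\nu_i^+\le\nu+\mu_i$, so $m_i\le b_i+\mu_i$. Choosing a minimum cover with $\mu_i=b_i$ on the inbound side gives

$$\sum_{i\text{ outbound}}m_i\le\sum_{i\text{ outbound}}b_i+\nu-\sum_{i\text{ inbound}}b_i.$$

Adding the same inequality with the sides exchanged, we obtain

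$$\sum_{i\in\mathcal L}m_i\le2\nu.\tag{9}$$

Fix a leg $i$. Consider a request $q$ on this leg, for a product $j$ whose other leg is $k$. Let $\nu[-q]$ and $b_k[-q]$ be the values of $\nu$ and $b_k$ after this single request is removed, and put

$$g_q=[f_j-b_k^i]^+,\qquad h_q=\big[f_j-b_k[-q]\big]^+.$$

Removing $q$ does not change $b_k^i$. Applying (5) to the realization without $q$, with the roles of $i$ and $k$ exchanged, shows that $h_q\le g_q$.

With two seats on leg $i$, we can use a best matching that omits $q$. We can also use $q$ together with a best matching that avoids leg $k$. Therefore $\nu_i^+\ge\nu[-q]+h_q$. By (7), $\nu[-q]=\nu(i)+\max_{q'\ne q}g_{q'}$, where $q'$ ranges over the requests on leg $i$. It follows that

$$m_i\ge h_q+\max_{q'\ne q}g_{q'}.\tag{10}$$

Let $g_{(1)}\ge g_{(2)}$ be the two largest values of $g_q$, with missing values set to zero. If leg $i$ has at least two requests, we average (10) over two requests that attain these values. Since $h_q\le g_q$ for all the other requests, we get

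$$m_i\ge g_{(1)}+g_{(2)}-\frac12\sum_q(g_q-h_q).\tag{11}$$

If leg $i$ has at most one request, then (11) holds because $m_i\ge b_i=g_{(1)}$.

It remains to take expectations. Given $\mathcal F_i$, the number of requests with $g_q>u$ is Poisson with mean $s_i(u)$. The sum $g_{(1)}+g_{(2)}$ is the integral over $u\ge0$ of the minimum of this number and 2. Thus

$$\mathbb E\{g_{(1)}+g_{(2)}\}=\mathbb E\int_0^\infty F(s_i(u))\,du.$$

Next, $[f-b]^+=\int_0^f\mathbf 1(b\le u)\,du$ for $f,b\ge0$. Using (4) and then (6), with $k=k(i,j)$, we obtain

$$\begin{aligned}\mathbb E\sum_q(g_q-h_q)&=\sum_{j\in\mathcal J_i}\Lambda_j\,\mathbb E\big\{[f_j-b_k^i]^+-[f_j-b_k]^+\big\}\\&=\sum_{j\in\mathcal J_i}\Lambda_j\int_0^{f_j}\mathbb E\big\{e^{-s_{kj}(u)}-e^{-s_k(u)}\big\}\,du.\end{aligned}$$

When we sum over $i$, each product appears once with each of its two legs in the role of $k$. Combining this observation with (9) and (11) gives (8). □

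## 3 Worst-Case Analysis of the Randomized Linear Program

The random variables in (8) may be strongly dependent, and we do not know their distributions. We will add a term with nonpositive expectation to the right side, chosen so that the new integrand can be bounded for every realization. The term is built from three functions on $[0,\psi]$:

$$H(s)=\int_0^s(s-x)\,[x-\sigma]^+e^{-x}\,dx,\qquad \phi(s)=p-H'(s),$$

$$\chi(s)=p\,e^{-s}+\frac{H(s)-sH'(s)-H(\psi e^{-s})}{\psi}.$$

The simpler choices $\phi(s)=p$ and $\chi(s)=pe^{-s}$ satisfy the first two parts of the following lemma, but they miss the third by a term that is cubic in $s-\sigma$. The function $H$ removes this defect.

**Lemma 3** *The following statements hold for every $\psi\in(0,1]$.*

*(a) For all $s,t\in[0,\psi]$, we have $\phi(s)e^{-t}+\phi(t)e^{-s}\ge\chi(s)+\chi(t)$.*

*(b) For $I\in\{0,1\}$, the function $s\mapsto\chi(s)-I\phi(s)-0.51\,e^{-s}$ is nonincreasing on $[0,\psi]$.*

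*(c) For all $s,d\in[0,\psi]$, we have $F(s)-s\phi(s)+d\chi(s)\ge\gamma(\psi)\,d$.*

**Proof** Note that $e^{-\sigma}=p$, and that $\psi e^{-s}\le\sigma$ exactly when $s\ge\sigma$. Since $e^{-0.567}>0.567$ and $\psi\le1$, we have $p>0.567$. The function $H$ is convex and nondecreasing, and it vanishes on $[0,\sigma]$. From $H''(s)=[s-\sigma]^+e^{-s}\le p\,[s-\sigma]^+$, we obtain

$$H'(s)\le\frac p2\big([s-\sigma]^+\big)^2,\qquad H(s)\le\frac p6\big([s-\sigma]^+\big)^3.\tag{12}$$

(a) After multiplication by $\psi$, the left side minus the right side equals

$$\big[H(\psi e^{-t})-H(s)-H'(s)(\psi e^{-t}-s)\big]+\big[H(\psi e^{-s})-H(t)-H'(t)(\psi e^{-s}-t)\big].$$

Both brackets are nonnegative by convexity.

(b) The derivative of the function is

$$e^{-s}\Big[-(p-0.51)+\Big(I-\frac s\psi\Big)[s-\sigma]^++H'(\psi e^{-s})\Big].$$

If $s\ge\sigma$, then the third term in the bracket is zero, and the second is at most

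$$\frac{(\psi-s)(s-\sigma)}{\psi}\le\frac{\psi(1-p)^2}{4}<0.047.$$

If $s<\sigma$, then the second term is zero. By (12), the third is at most $p(\psi-\sigma)^2/2\le p(1-p)^2/2<0.054$, because $p(1-p)^2$ decreases on $[1/3,1]$. Since $p-0.51>0.057$, the derivative is negative in both cases.

(c) The inequality is affine in $d$, so it suffices to check $d=0$ and $d=\psi$. For $d=0$, the relation $s/2\le\psi/2\le\sigma$ gives

$$F(s)\ge1-e^{-s}\ge s\,e^{-s/2}\ge s\,p\ge s\,\phi(s).$$

For $d=\psi$, the left side minus the right side equals $Q(s)+H(s)-H(\psi e^{-s})$, where

$$Q(s)=F(s)-F(\sigma)-p\,(s-\psi e^{-s}).$$

Using $F'(s)=(1+s)e^{-s}$, we find that $Q(\sigma)=Q'(\sigma)=0$ and $Q''(s)=(\sigma-s)e^{-s}$. If $s\ge\sigma$, then $Q(s)=-H(s)$ and $H(\psi e^{-s})=0$, so equality holds. If $s<\sigma$, then $H(s)=0$ and

$$Q(s)=\int_s^\sigma(x-s)(\sigma-x)e^{-x}\,dx\ge\frac p6(\sigma-s)^3\ge H(\psi e^{-s}).$$

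The last step follows from (12), because $\psi e^{-s}-\sigma=\psi(e^{-s}-e^{-\sigma})\le\sigma-s$. □

Lemmas 2 and 3 together give the main inequality for unit networks, with a small surplus.

**Proposition 4** *In a unit network,*

$$\mathbb E\{L(c,N)\}\ge\gamma(\psi)\sum_{j\in\mathcal J}f_j\Lambda_j+\frac{1}{100\,e^2}\sum_{j\in\mathcal J}f_j\Lambda_j^2.$$

**Proof** Let product $j$ join legs $i$ and $k$. For $u\in(0,f_j)$, put $S=s_{ij}(u)$ and $T=s_{kj}(f_j-u)$. Both are $\mathcal F_{ik}$-measurable. By definition,

$$I_{ij}(u)=\mathbf 1(b_k^i<f_j-u),\qquad I_{kj}(f_j-u)=\mathbf 1(b_i^k<u).$$

The bid prices take finitely many values, since they depend only on which products have a request. For all but finitely many $u$, (6) therefore gives

$$\mathbb E\{I_{ij}(u)\mid\mathcal F_{ik}\}=e^{-T},\qquad\mathbb E\{I_{kj}(f_j-u)\mid\mathcal F_{ik}\}=e^{-S}.\tag{13}$$

For these $u$, Lemma 3(a) implies that

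$$\mathbb E\big\{\chi(S)-I_{ij}(u)\phi(S)\big\}+\mathbb E\big\{\chi(T)-I_{kj}(f_j-u)\phi(T)\big\}\le0.$$

We integrate over $u\in(0,f_j)$ and replace $u$ by $f_j-u$ in the second integral. Multiplying by $\Lambda_j$ and summing over the products yields

$$\sum_{i\in\mathcal L}\mathbb E\int_0^\infty\sum_{j\in\mathcal J_i}\Lambda_j\mathbf 1(u<f_j)\big[\chi(s_{ij})-I_{ij}\phi(s_{ij})\big]\,du\le0,\tag{14}$$

where we now suppress the argument $u$.

Since $s_{ij}\le s_i$ by (5), Lemma 3(b) gives

$$\chi(s_{ij})-I_{ij}\phi(s_{ij})\ge\chi(s_i)-I_{ij}\phi(s_i)+0.51\,\big[e^{-s_{ij}}-e^{-s_i}\big].\tag{15}$$

Put $d_i=d_i(u)=\sum_{j\in\mathcal J_i}\Lambda_j\mathbf 1(u<f_j)$, so that $d_i\le\psi$. Because $I_{ij}=1$ implies $u<f_j$, we also have $\sum_{j\in\mathcal J_i}\Lambda_j\mathbf 1(u<f_j)I_{ij}=s_i$. Adding the left side of (14) to the right side of (8) and using (15), we obtain

$$2\,\mathbb E\{\nu\}\ge\sum_{i\in\mathcal L}\mathbb E\int_0^\infty\Big\{F(s_i)-s_i\phi(s_i)+d_i\chi(s_i)+\frac1{100}\sum_{j\in\mathcal J_i}\Lambda_j\mathbf 1(u<f_j)\big[e^{-s_{ij}}-e^{-s_i}\big]\Big\}\,du.$$

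By Lemma 3(c), the first three terms add up to at least $\gamma(\psi)d_i$. Furthermore, $\sum_i\int_0^\infty d_i\,du=2\sum_jf_j\Lambda_j$.

For the last term, (5) gives $e^{-s_{ij}}-e^{-s_i}\ge e^{-1}(s_i-s_{ij})\ge e^{-1}\Lambda_jI_{ij}$. By (13), $\mathbb E\{I_{ij}\}\ge e^{-1}$ for almost every $u\in(0,f_j)$. This term thus contributes at least $2\sum_jf_j\Lambda_j^2/(100\,e^2)$. Dividing by 2 completes the proof. □

The surplus shows that a unit network can be close to the worst case only if nearly all of its planned revenue comes from products with very small expected demands. We now pass to arbitrary integer capacities and prove (3).

**Proposition 5** *Consider a hub-and-spoke network with integer capacities and independent Poisson demands. Let $\psi\in(0,1]$, and suppose that an optimal solution $y$ to the deterministic linear program satisfies $\sum_{j\in\mathcal J_i}y_j\le\psi c_i$ for all $i\in\mathcal L$. Then $\mathbb E\{L(c,N)\}\ge\gamma(\psi)L(c,\Lambda)$. In particular, every such network satisfies*

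$$\gamma\,L(c,\Lambda)\le\mathbb E\{L(c,N)\}\le L(c,\Lambda).$$

**Proof** We may assume that $\Lambda_j>0$ for all $j$. Retain each request for product $j$ independently with probability $y_j/\Lambda_j$. Split each leg $i$ into $c_i$ single-seat legs. Assign every retained request, independently and uniformly, to one seat on each leg that it uses.

Regard each combination of a product and an assignment as a new product with the original fare. By Poisson splitting, the new demands are independent Poisson random variables. The expected demand on a seat of leg $i$ is $\sum_{j\in\mathcal J_i}y_j/c_i\le\psi$. If a new product uses only one seat, give it a private single-seat leg on the opposite side. The expected demand on that leg is also at most $\psi$.

The result is a unit network in which the sum of the fares times the expected demands is $\sum_jf_jy_j=L(c,\Lambda)$. Any matching in it gives a feasible solution to (1) with $\ell=N$ and the same revenue. The claim follows from Proposition 4. □

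The constant cannot be improved. This is essentially the calculation of Karp and Sipser (1981), and we include a short proof for completeness.

**Proposition 6** *Fix $\psi\in(0,1]$. Consider $n$ inbound and $n$ outbound single-seat legs, with one product for each inbound-outbound pair. Let every product have fare 1 and expected demand $\psi/n$. Then $\mathbb E\{L(c,N)\}/L(c,\Lambda)\to\gamma(\psi)$ as $n\to\infty$.*

**Proof** We have $L(c,\Lambda)=n\psi$. By Proposition 5, it suffices to construct a cover with expected weight $nF(\sigma)+o(n)$.

Consider a component of the request multigraph that is a tree. Working inward from the leaves, call a leg $k$ *free toward* its neighbor $i$ if no other neighbor of $k$ is free toward $k$. Let $R_i$ be the number of neighbors that are free toward $i$, and set $\mu_i=\min\{2,R_i\}/2$. On all other components, set $\mu_i=1$.

For a tree edge between $i$ and $k$, let $A$ indicate that $k$ is free toward $i$, and let $B$ indicate that $i$ is free toward $k$. Then $2\mu_i\ge A+(1-B)$ and $2\mu_k\ge B+(1-A)$. Hence $\mu_i+\mu_k\ge1$, and $\mu$ is a cover.

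As $n\to\infty$, the component of a fixed leg converges in distribution to a Galton–Watson tree with Poisson offspring of mean $\psi$. This tree is almost surely finite because $\psi\le1$. The probability $p'$ that a child is free toward its parent satisfies $p'=e^{-\psi p'}$, so $p'=p$. The number of children that are free toward the root is therefore Poisson with mean $\sigma$. Thus $\mathbb E\{\mu_i\}\to F(\sigma)/2$, and we sum over the $2n$ legs. □

Table 1 gives several values of $\gamma(\psi)$. It also gives the ratio for the three smallest networks in Proposition 6 with $\psi=1$, obtained by enumeration.

| $\psi$ | 0.5 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|
| $\gamma(\psi)$ | 0.691 | 0.593 | 0.567 | 0.544 |

| $n$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| $\mathbb E\{L(c,N)\}/L(c,\Lambda)$ | 0.632 | 0.575 | 0.561 | 0.544 |

Table 1: The worst-case ratio, and the ratio for small networks with $\psi=1$.

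We close this section with the consequence for contention resolution. The separation argument is that of Chekuri et al. (2014).

**Corollary 7** *Let $\psi\in(0,1]$. Give the edges of a finite bipartite graph, possibly with parallel edges, probabilities $x_e$ that sum to at most $\psi$ at every vertex. Let each edge be active independently with probability $x_e$. There is a randomized rule that observes the active edges and selects a matching among them, such that every edge $e$ is selected with probability $\gamma(\psi)x_e$. No larger constant works for all bipartite graphs. In particular, the correlation gap of weighted bipartite matching is $\gamma$.*

**Proof** Let $\mathcal P$ be the set of vectors of selection probabilities that randomized rules can achieve. It is compact and convex. Since a rule can discard edges, $\mathcal P$ is also closed downward within the nonnegative orthant. If $\gamma(\psi)x\notin\mathcal P$, then there are nonnegative weights $f_e$ with

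$$\max_{z\in\mathcal P}\sum_ef_ez_e<\gamma(\psi)\sum_ef_ex_e.$$

The left side is the expected maximum weight of a matching of active edges. Since $1-e^{-x_e}\le x_e$, we can couple the active edges with independent Poisson demands of means $x_e$ so that every edge with a request is active. The displayed inequality then contradicts Proposition 4.

For optimality, take the complete bipartite graph with $n$ vertices on each side and $x_e=\psi/n$. In the same coupling, the expected number of active edges without a request is at most $\psi^2/2$. By Proposition 6, the expected size of a maximum matching is $\gamma(\psi)\sum_ex_e+o(n)$. □

## 4 Networks with Long Itineraries

Without a restriction on the itineraries, no positive constant can replace $\gamma$. Let $\rho_r$ be the infimum of $\mathbb E\{L(c,N)\}/L(c,\Lambda)$ over all networks of Section 1, hub-and-spoke or not, in which $L(c,\Lambda)>0$ and each product uses at most $r$ legs. The lower bound below adapts the scaling by the largest degree used by Bruggmann and Zenklusen (2022).

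**Proposition 8** *As $r\to\infty$, we have $\rho_r=(1+o(1))\log\log r/\log r$.*

**Proof** For the lower bound, the thinning and splitting in Proposition 5 allow us to assume that all capacities are one and $\sum_{j\in\mathcal J_i}\Lambda_j\le1$. Let $D_i=\sum_{j\in\mathcal J_i}N_j$, and let $M_j$ be the largest $D_i$ over the legs of product $j$. The vector $y_j=N_j/M_j$, with $0/0=0$, is feasible in (1) with $\ell=N$. By (4) and Jensen's inequality,

$$\mathbb E\{y_j\}=\Lambda_j\,\mathbb E\Big\{\frac1{1+M_j}\Big\}\ge\frac{\Lambda_j}{1+\mathbb E\{M_j\}}.$$

For $\theta>0$, we have $\exp(\theta\,\mathbb E\{M_j\})\le\mathbb E\{e^{\theta M_j}\}\le r\exp(e^\theta-1)$. Choosing $e^\theta=\log r/\log\log r$ gives $\mathbb E\{M_j\}\le(1+o(1))\log r/\log\log r$, which proves the lower bound.

For the upper bound, take $n$ single-seat legs and one product with fare 1 for each set of $r$ legs. Give the products equal expected demands, such that the expected demand on each leg is one. Then $L(c,\Lambda)=n/r$. For a positive integer $\kappa$, put

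$$z=\frac{r}{e\,(\kappa-1)!},\qquad \mu_i=\frac{\mathbf 1(D_i=\kappa)}{z}.$$

Weak duality gives

$$L(c,N)\le\sum_{i\in\mathcal L}\mu_i+\sum_{j\in\mathcal J}N_j\Big[1-\sum_{i\in\mathcal L}a_{ij}\mu_i\Big]^+.$$

The first sum has expectation $n/(r\kappa)$. By (4), the second has expectation $(n/r)\,\mathbb E\{[1-Z/z]^+\}$, where $Z$ counts the legs of a fixed product with $D_i=\kappa-1$.

As $n\to\infty$, the expected demand shared by any two legs tends to zero. Hence $Z$ converges in distribution to a binomial random variable with $r$ trials and mean $z$, whose variance is at most $z$. It follows that $\rho_r\le1/\kappa+1/\sqrt z$. For large $r$, choose the largest $\kappa$ such that $z\ge\kappa^4$. Stirling's formula gives $\kappa=(1+o(1))\log r/\log\log r$, which proves the upper bound. □

Our results compare the two upper bounds and do not assess a particular booking policy. They also leave two questions open. First, the networks that approach $\gamma$ have single-seat legs, and we do not determine the worst-case ratio when every capacity is at least a given integer greater than one. Second, Lemmas 1 and 2 use the division into inbound and outbound legs, and we do not know whether $\gamma$ remains valid for two-leg itineraries on networks without such a division.

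## References

Aldous, D. J. (2001), 'The ζ(2) limit in the random assignment problem', *Random Structures and Algorithms* **18**(4), 381–418.

Bordenave, C., Lelarge, M. and Salez, J. (2013), 'Matchings on infinite graphs', *Probability Theory and Related Fields* **157**, 183–208.

Bruggmann, S. and Zenklusen, R. (2022), 'An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint', *Mathematical Programming* **191**, 795–845.

Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7), 2993–3009.

Chekuri, C., Vondrák, J. and Zenklusen, R. (2014), 'Submodular function maximization via the multilinear relaxation and contention resolution schemes', *SIAM Journal on Computing* **43**(6), 1831–1879.

Demange, G. (1982), Strategyproofness in the assignment market game, Technical report, Laboratoire d'Économétrie de l'École Polytechnique, Paris.

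Guruganesh, G. and Lee, E. (2017), Understanding the correlation gap for matchings, *in* 'Foundations of Software Technology and Theoretical Computer Science'.

Karp, R. M. and Sipser, M. (1981), Maximum matchings in sparse random graphs, *in* '22nd Annual Symposium on Foundations of Computer Science', pp. 364–375.

Leonard, H. B. (1983), 'Elicitation of honest preferences for the assignment of individuals to positions', *Journal of Political Economy* **91**(3), 461–479.

Nuti, P. and Vondrák, J. (2023), Towards an optimal contention resolution scheme for matchings, *in* 'Integer Programming and Combinatorial Optimization'.

Shapley, L. S. (1962), 'Complements and substitutes in the optimal assignment problem', *Naval Research Logistics Quarterly* **9**(1), 45–48.

Talluri, K. and van Ryzin, G. (1998), 'An analysis of bid-price controls for network revenue management', *Management Science* **44**(11), 1577–1593.

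Talluri, K. and van Ryzin, G. (1999), 'A randomized linear programming method for computing network bid prices', *Transportation Science* **33**(2), 207–216.

Topaloglu, H. (2007), On the asymptotic optimality of the randomized linear program for network revenue management, Technical report, Cornell University, Ithaca, NY.

Vera, A. and Banerjee, S. (2021), 'The Bayesian prophet: A low-regret framework for online decision making', *Management Science* **67**(3), 1368–1391.
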